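# The Minimax Sample Size for Estimating a Mean under a Variance Bound, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among distributions with given means and variances, two-point distributions minimize the Kullback-Leibler divergence (KL-divergence). We prove that they are also least favorable for estimating a mean, up to a bounded number of observations. Suppose that only a bound $\sigma^2$ on the variance is known, and that the mean must be estimated within $\varepsilon$, with error probability at most $\alpha$ on each side. For every $\varepsilon>0$ and every $\alpha$ below an absolute constant, the minimax sample size is
$$\frac{z_\alpha^2}{\log(1+\varepsilon^2/\sigma^2)}+O(1),$$
where $z_\alpha$ is the normal quantile and the remainder is bounded by an absolute constant. In particular, the exact normal quantile is attainable at a fixed confidence level, uniformly over all distributions with variance at most $\sigma^2$. We also find the sharp asymptotic lower bound for the total variation distance between product measures with given means and variances. It has a phase transition, which shows that a restriction on $\alpha$ is necessary.

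## I. Introduction

The Hammersley-Chapman-Robbins bound (HCRB) [1, 2] bounds the $\chi^2$-divergence from below in terms of two means and a variance. Nishiyama [3] integrated it along a mixture path and obtained a lower bound for the KL-divergence. His bound is attained by two-point distributions [3, 4], and it reduces to the Cramér-Rao bound for nearby distributions. Tight bounds of the same kind are known for the Hellinger distance [5] and for the total variation distance of one observation [6].

These results suggest that two-point distributions are the hardest case for inference under moment information. A divergence, however, controls only the exponent of an error probability. We ask whether two-point distributions determine the error probability itself.

The basic instance is the estimation of a mean within $\varepsilon$ when the variance is at most $\sigma^2$. Let $\alpha$ be the error probability allowed on each side. Normal data require $z_\alpha^2\sigma^2/\varepsilon^2$ observations. Catoni [7] showed that $2\log(1/\alpha)(1+\sigma^2/\varepsilon^2)$ observations suffice for all distributions. Later work treats unknown variance [8], vectors [9], lower bounds based on the Hellinger bound of [5] (Degenne and Mathieu [10]), and optimal estimators constructed by convex analysis (van Parys and Zwart [11]).

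The optimality statements in this line of work concern the leading term as $\alpha\to0$. To our knowledge, the constant in front of $\sigma^2/\varepsilon^2$ was not known for any fixed $\alpha<1/2$. For small $\alpha$ and $\varepsilon\to0$, the two sample sizes above differ by about $(\sigma^2/\varepsilon^2)\log\log(1/\alpha)$. There are also finite-sample confidence sets whose size approaches the Gaussian one, for bounded variables [12] or at each fixed distribution [13]. These do not control the worst case over the variance class.

In this paper, we determine the minimax sample size up to an absolute additive constant, for all $\varepsilon$ and all $\alpha\le\alpha_0$. The answer is the sample size of the two-point pair, whose error probability is a tail probability of Student's distribution. The constant $\alpha_0$ is absolute, but we do not compute it. We show that it cannot exceed $0.108$.

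## II. New bound for mean estimation

### A. Main results

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and variance at most $\sigma^2$. An estimator $\hat\mu$ may depend on $\sigma$ and $\varepsilon$ and may be randomized. Following Huber [14], we control each side separately and define
$$
\mathcal R_n:=\inf_{\hat\mu}\ \sup\ \max\{\Pr(\hat\mu-\mu\ge\varepsilon),\ \Pr(\hat\mu-\mu\le-\varepsilon)\},\qquad N(\alpha):=\min\{n:\mathcal R_n\le\alpha\}.
$$
The supremum is over all distributions on $\mathbb R$ with variance at most $\sigma^2$.

Let $\bar\Phi$ be the standard normal tail, let $\bar\Phi(z_\alpha)=\alpha$, and let $T_n$ have Student's distribution with $n$ degrees of freedom. Put
$$
\rho:=\frac{\varepsilon}{\sqrt{\sigma^2+\varepsilon^2}},\quad b:=\sqrt{1-\rho^2},\quad t:=\rho\sqrt n,\quad \ell:=\log\Bigl(1+\frac{\varepsilon^2}{\sigma^2}\Bigr),\quad \tau_n:=\Pr\Bigl(T_n>\frac{\varepsilon\sqrt n}{\sigma}\Bigr).
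$$
Note that $b^2=e^{-\ell}$.

**Theorem 1.** *There are absolute constants $t_0$, $\alpha_0>0$ and $n_0\in\mathbb N$ such that the following holds for all $\sigma,\varepsilon>0$. If $n>n_0$ and $t\ge t_0$, then*
$$\tau_{n+1}\le\mathcal R_n\le\tau_{n-n_0}.\tag{1}$$
*For every $0<\alpha\le\alpha_0$,*
$$-1\le N(\alpha)-\frac{z_\alpha^2}{\log(1+\varepsilon^2/\sigma^2)}\le n_0+2.\tag{2}$$

We now define the estimator which gives the upper bounds. Assume $t\ge2$, so that $n>4$. Write $\bar x:=\max\{-1,\min\{x,1\}\}$ and put
$$
q(x):=\frac{(1+x)^2+b^2}{2b},\qquad
\psi_0(x):=\frac12\log\frac{q(\bar x)}{q(-\bar x)}=\tanh^{-1}\frac{2\bar x}{1+b^2+\bar x^2},\qquad
\psi(x):=\psi_0(x)+\frac{\bar x^3}{6t^2}.
$$
Both $\psi_0$ and $\psi$ are odd, continuous and nondecreasing. On $(-1,1)$ we have $2b^2/9\le\psi_0'\le1/b$.

For $a\in\mathbb R$, let $u_i(a):=\varepsilon(X_i-a)/(\sigma^2+\varepsilon^2)$. Let $\xi$ be independent of the data, with density proportional to $x^{-4}\sin^4(x/4)$. It is symmetric, it has finite variance, and its characteristic function vanishes outside $[-1,1]$. With an absolute constant $K$ fixed below, define $H\ge0$ and $D$ by
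$$
H^2:=\frac K{t^2}\sum_{j=1}^{\lfloor n/4\rfloor}\min\{|u_{2j-1}(a)-u_{2j}(a)|,1\}^4,\qquad D:=\overline{H\xi}.
$$
These quantities do not depend on $a$. The estimator $\hat\mu$ is the midpoint of the set of solutions $a$ of
$$\sum_{i=1}^n\psi(u_i(a))+D=0.\tag{3}$$
This set is a nonempty compact interval, because $|D|\le1<n\psi(1)$.

The idea of the proof is as follows. Bounding $e^{\psi_0}$ by a quadratic is Catoni's method [7]. Our quadratic is exact on the two-point pair, and other distributions gain in the exponent by an amount of second order in their distance from that pair. Two effects of first order would outweigh this gain: skewness and lattice structure. The cubic term in $\psi$, a correction of Cornish-Fisher type, cancels the first. The noise $D$, whose scale is estimated from the data, removes the second. For large $t$, the gain then absorbs the remaining errors.

In the following, $c,C>0$ and the constants in $O(\cdot)$ are absolute. Let $g(y):=e^{-y}1\{y\ge0\}$, let $G$ be standard normal, and put
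$$L(m,v):=E\,g(m+\sqrt v\,G)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{iwm-vw^2/2}}{1+iw}\,dw.\tag{4}$$
In particular, for $t\ge2$,
$$L_0:=L(0,t^2)=\frac1\pi\int_0^\infty\frac{e^{-t^2w^2/2}}{1+w^2}\,dw\ge\frac ct.$$

The first lemma collects classical facts. Its last assertion is a weak form of Wallace's inequalities [15].

**Lemma 1.** *We have $\tau_{n+1}\le b\tau_n$, $\ \tau_n\ge b^nL_0$, and $\ \bar\Phi(\sqrt{n\ell})\le\tau_n\le\bar\Phi(\sqrt{(n-1)\ell})$.*

**Proof.** Craig's formula [16] states that, for $x\ge0$,
$$\bar\Phi(x)=\frac1\pi\int_0^\infty \frac{e^{-x^2(1+w^2)/2}}{1+w^2}\,dw.\tag{5}$$
Take $x^2=(\varepsilon^2/\sigma^2)\chi_n^2$ and average over the chi-square variable. This gives
$$\tau_n=\frac{b^n}{\pi}\int_0^\infty\frac{(1+\rho^2w^2)^{-n/2}}{1+w^2}\,dw,$$
which implies the first two assertions.

Next, $2\tau_n$ is the probability that $\sqrt{\log(1+T_n^2/n)}$ exceeds $\sqrt\ell$. The density of this variable is proportional to
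$$e^{-ny^2/2}\frac{y}{\sqrt{1-e^{-y^2}}}=e^{-(n-1)y^2/2}\frac{y}{\sqrt{e^{y^2}-1}},\qquad y>0.$$
The fraction on the left is increasing, and the one on the right is decreasing. Comparison with the two half-normal densities gives the last assertion. For $n=1$ its upper bound is trivial. $\square$

If $\hat\mu\ge\mu+\varepsilon$, then the left side of (3) is nonnegative at $a=\mu+\varepsilon$. The lower tail reduces to the upper tail by changing the signs of the data and of $\xi$. Hence it suffices to bound
$$p:=\Pr(S+D\ge0),\qquad S:=\sum_{i=1}^n\psi(u_i),$$
where the $u_i:=u_i(\mu+\varepsilon)$ are independent copies of a variable $u$ with
$$Eu=-\rho^2,\qquad Eu^2\le\rho^2.$$
We measure the gain in the exponent, the size of the error terms and the skewness by
$$
\Lambda:=n\bigl(b-Ee^{\psi_0(u)}\bigr),\qquad
\beta^2:=\rho^2+\frac{\rho^2-Eu^2+E\min\{u^2,u^4\}}{\rho^2},\qquad
\kappa:=\frac{E\bar u^3}{\rho^2}.
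$$
We have $\rho^2\le\beta^2\le2$. The Cauchy-Schwarz inequality gives $|\kappa|\le\beta$.

**Lemma 2 (Stability of the two-point pair).** *We have $\Lambda\ge0$ and*
$$\beta^2\le2\rho^2+\frac{C\Lambda}{b^5t^2},\qquad n\operatorname{Var}(\bar u)\ge b^2t^2-\frac{C\Lambda}{b^5}.\tag{6}$$

**Proof.** Let $|x|\le1$ and $d:=(x^2-\rho^2)^2\le1$. Direct multiplication gives $q(x)q(-x)=1+d/(4b^2)$. Since $q\ge b/2$ and $1-(1+y)^{-1/2}\ge y/(2+2y)$ for $y\ge0$, we obtain
$$q(x)-e^{\psi_0(x)}=q(x)\Bigl(1-\frac1{\sqrt{1+d/(4b^2)}}\Bigr)\ge\frac{bd}{20}.$$
For $|x|>1$, we have $q(x)-q(\bar x)\ge(|x|-1)^2/2$ and $(\bar x^2-\rho^2)^2=b^4$. Moreover, $Eq(u)=b-(\rho^2-Eu^2)/(2b)$. Together these yield
$$\frac\Lambda n\ge cb^5\Bigl(\rho^2-Eu^2+E(\bar u^2-\rho^2)^2+E[u^2;|u|>1]\Bigr).\tag{7}$$

Since $E\bar u^4\le E(\bar u^2-\rho^2)^2+\rho^4$, the first inequality in (6) follows. By (7) and $|E\bar u|\le1$, we also have
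$$E\bar u^2\ge\rho^2-\frac{C\Lambda}{b^5n},\qquad (E\bar u)^2\le\rho^4+\frac{C\Lambda}{b^5n}.$$
Subtracting gives the second inequality. $\square$

In Lemmas 3–5 we assume $\rho^2\le1/2$. Then $|\psi|\le3/2$, and $1/9\le\psi'\le2$ on $(-1,1)$. Put
$$Z:=\psi(u),\qquad M:=Ee^Z,\qquad \lambda:=1-t^{-2}.$$
Let $\tilde P$ and $\tilde E$ refer to the tilted law. Under this law the $u_i$ are i.i.d. with density $e^{\psi}/M$ relative to their original law, and $\xi$ is unchanged. The density $e^\psi/M$ lies between two positive absolute constants. We have
$$p=M^n\,\tilde E\bigl[e^{-S}1\{S+D\ge0\}\bigr].\tag{8}$$
Let $m$, $v$ and $\gamma$ be the first three cumulants of $S$ under $\tilde P$.

**Lemma 3.** *We have*
$$M^n\le b^n\exp(-\Lambda+\kappa/6+C\beta^2),\tag{9}$$
$$\frac m{t^2}=\frac{3-\lambda}6\kappa+O(\beta^2),\qquad \frac v{t^2}=1+\kappa+O(\beta^2),\qquad\frac\gamma{t^2}=\kappa+O(\beta^2).\tag{10}$$
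*There are absolute constants $c_1,c_2>0$ such that $\Lambda\le c_1t^2$ implies $v\ge c_2t^2$.*

**Proof.** The definition of $\beta$ gives
$$E\bar u=-\rho^2+O(\rho^2\beta^2),\qquad E\bar u^2=\rho^2+O(\rho^2\beta^2),\qquad E\bar u^4\le\rho^2\beta^2.$$
Since $e^Z=e^{\psi_0(u)}+\bar u^3/(6t^2)+O(\bar u^4/t^2)$ and $\rho^2/t^2=1/n$, we have
$$M=b+\frac{-\Lambda+\kappa/6+O(\beta^2)}n.$$
This implies (9), because $1\le1/b\le1+\rho^2$.

Taylor's formula gives $Z=a_1\bar u+a_3\bar u^3+O(\bar u^4)$, where
$$a_1=\frac2{2-\rho^2}=1+O(\rho^2),\qquad a_3=\frac{8}{3(2-\rho^2)^3}-\frac2{(2-\rho^2)^2}+\frac1{6t^2}=-\frac\lambda6+O(\rho^2).$$
Write $\approx$ for equality up to $O(\rho^2\beta^2)$. Terms of order $\rho^4$ can be dropped, since $\rho\le\beta$. Then
$$EZ\approx-\rho^2-\frac{\lambda\kappa\rho^2}6,\qquad EZ^2\approx\rho^2,\qquad EZ^3\approx\kappa\rho^2,\qquad EZ^4\approx0.$$
In particular, $M=1+O(\rho^2)$. Expanding $e^Z$ in $\tilde EZ^j=E[Z^je^Z]/M$, we obtain
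$$\tilde EZ\approx\frac{3-\lambda}6\kappa\rho^2,\qquad\tilde EZ^2\approx(1+\kappa)\rho^2,\qquad\tilde EZ^3\approx\kappa\rho^2.$$
Centering changes the last two moments by $O(\rho^4)$, so (10) follows.

Finally, the lower bounds on $\psi'$ and on the tilting density give $v\ge cn\operatorname{Var}(\bar u)$. The last assertion follows from (6). $\square$

We now fix $K:=1296/c_2$. The next lemma is an Edgeworth expansion which needs no non-lattice condition.

**Lemma 4 (Smoothing).** *If $v\ge c_2t^2$, then*
$$\tilde E\bigl[e^{-S}1\{S+D\ge0\}\bigr]=L(m,v)+\frac\gamma6\,\partial_m^3L(m,v)+O(\beta^2/t).$$

**Proof.** By (10), $c_2t^2\le v\le Ct^2$. Let $k:=\lfloor n/4\rfloor\ge n/8$ and $W_j:=\psi(u_{2j-1})-\psi(u_{2j})$. Then
$$|W_j|\le3\min\{|u_{2j-1}-u_{2j}|,1\}\le3(|\bar u_{2j-1}|+|\bar u_{2j}|).$$
Consequently, $\tilde EW_1^4\le C\rho^2\beta^2$ and $\tilde EH^2\le C\beta^2$. Also $\tilde EW_1^2=2v/n$.

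*Step 1: the scale of a possible lattice.* Let $r\in(0,3]$ be a median of $|W_1|$ under the probability measure proportional to $W_1^2\,d\tilde P$. Thus
$$\tilde E[W_1^2;|W_1|\le r]\ge\frac vn,\qquad\tilde E[W_1^2;|W_1|\ge r]\ge\frac vn.\tag{11}$$
The second inequality gives $r^2v/n\le\tilde EW_1^4$, so $r\le C\beta$.

Let $\phi(w):=\tilde Ee^{iwZ}$. We have $|\phi(w)|^2=\tilde E\cos(wW_1)$, and $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$. The first inequality in (11) therefore gives
$$|\phi(w)|\le\exp\Bigl(-\frac{vw^2}{\pi^2n}\Bigr)\qquad\text{for }|w|\le\pi/r.\tag{12}$$

*Step 2: the noise reaches this scale.* Under $\tilde P$, the sum $\sum_{j\le k}W_j^21\{|W_j|\ge r\}$ has mean at least $v/8$ and variance at most $Ct^2\beta^2$. Whenever it is at least $v/16$,
$$H^2\ge\frac K{81t^2}\sum_{j\le k}W_j^4\ge\frac{Kr^2v}{1296\,t^2}\ge r^2.$$
Chebyshev's inequality yields
$$\tilde P(H<r)\le C\beta^2.\tag{13}$$

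*Step 3: removal of high frequencies.* Write $S=S'+S''$, where $S'$ contains the first $2k$ terms. The sum $S''$ has at least $n/2$ terms and is independent of $(S',H,\xi)$.

Esseen's concentration inequality [17, Ch. III] states that a variable with characteristic function $f$ lies in any given interval of length one with probability at most $C\int_{-1}^1|f|$. Since $\pi/r>1$, (12) and summation over unit intervals give
$$\sup_x\tilde Eg(x+S'')\le C/t.\tag{14}$$

Condition on the first $2k$ observations, so that $x:=S'$ and $H$ are fixed. The conditional expectation of $e^{-S}1\{S+D\ge0\}$ is
$$A:=\tilde E[e^Dg(x+S''+D)].$$
We compare it with
$$F(x):=\frac1{2\pi}\int_{|w|\le\pi/r}\frac{e^{iwx}\phi(w)^{n-2k}}{1+iw}\,dw.$$
By (12) and (14), both $A$ and $F(x)$ are $O(1/t)$, for every value of $H$.

Suppose that $H\ge r$. If $|H\xi|\le1$, then $D=H\xi$ and $|e^D-1-H\xi|\le H^2\xi^2$. Otherwise, $e^D+|1+H\xi|\le5H^2\xi^2$. Applying (14) for each value of $\xi$, we obtain
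$$A=\tilde E[(1+H\xi)\,g(x+S''+H\xi)]+O(H^2/t).$$

The function $y\mapsto E[(1+H\xi)g(y+H\xi)]$ is continuous and integrable. Its Fourier transform is $\omega(w)/(1+iw)$, where
$$\omega(w):=E[(1+H\xi)e^{iwH\xi}].$$
The function $\omega$ is a linear combination of the characteristic function of $\xi$ and its derivative, evaluated at $Hw$. It therefore vanishes for $|w|>1/H$, and in particular for $|w|>\pi/r$. The symmetry of $\xi$ gives $|\omega(w)-1|\le CH^2(|w|+w^2)$. Fourier inversion and (12) now show that $A=F(x)+O(H^2/t)$.

Average over the first $2k$ observations, using (13) and $\tilde EH^2\le C\beta^2$. The result is
$$\tilde E\bigl[e^{-S}1\{S+D\ge0\}\bigr]=\frac1{2\pi}\int_{|w|\le\pi/r}\frac{\phi(w)^n}{1+iw}\,dw+O(\beta^2/t).\tag{15}$$

*Step 4: expansion at low frequencies.* Choose a small absolute constant $c_3$, such that in particular $c_3/\beta\le\pi/r$. For $|w|\le c_3/\beta$, the characteristic function of the centered variable $Z-\tilde EZ$ differs from $1$ by at most $C\rho^2w^2\le1/2$. Taking its logarithm gives
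$$\phi(w)^n=\exp\Bigl(iwm-\frac{vw^2}2+\frac{\gamma(iw)^3}6+\zeta\Bigr),\qquad|\zeta|\le Ct^2\beta^2w^4\le\frac{vw^2}4.$$
The cubic term is purely imaginary, and $|\gamma|\le Ct^2\beta$. Hence
$$\Bigl|\phi(w)^n-e^{iwm-vw^2/2}\Bigl(1+\frac{\gamma(iw)^3}6\Bigr)\Bigr|\le C\beta^2(t^2w^4+t^4w^6)e^{-vw^2/4}.$$
The integral of the right side is $O(\beta^2/t^3)$.

For $|w|>c_3/\beta$, the approximating function is bounded in modulus by $C\beta^2w^2(1+t^2|w|^3)e^{-ct^2w^2}$. By (12), the same bound holds for $\phi(w)^n$ when $c_3/\beta<|w|\le\pi/r$. These ranges also contribute $O(\beta^2/t^3)$. Substituting into (15) and using (4) completes the proof. $\square$

**Lemma 5 (Cancellation of skewness).** *If $v\ge c_2t^2$, then*
$$L(m,v)+\frac\gamma6\,\partial_m^3L(m,v)\le L_0\,(1-\kappa/6+C\beta^2).\tag{16}$$

**Proof.** Let $v'$ lie between $v$ and $t^2$. Formula (4) gives $\partial_vL=\frac12\partial_m^2L$. For $0\le j\le5$, it also gives
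$$\sup_x|\partial_m^jL(x,v')|\le Ct^{-j-1},\qquad|\partial_m^jL(0,v')|\le Ct^{-j-2}\quad(j\text{ odd}).\tag{17}$$
For the second bound, write $1/(1+iw)=(1-iw)/(1+w^2)$ and discard the odd part of the integrand. By (10), each of $m$, $\gamma$ and $v-t^2$ is $O(t^2\beta)$.

The function $L(\cdot,v)$ is log-concave, being a convolution of log-concave functions. Since $L(0,v)\ge c/t$, its logarithmic derivative at zero is $O(t^{-2})$. Therefore
$$L(m,v)\le L(0,v)\exp\Bigl(m\frac{\partial_mL(0,v)}{L(0,v)}\Bigr)\le L(0,v)+m\,\partial_mL(0,v)+C\beta^2/t.$$
By (17), we also have $\gamma\,\partial_m^3L(m,v)=\gamma\,\partial_m^3L(0,v)+O(\beta^2/t)$.

Put $L_j:=\partial_m^jL(0,t^2)$. Expand in $v$ around $t^2$ using (17), and then insert (10). The left side of (16) is at most
$$L_0+mL_1+\frac{v-t^2}2L_2+\frac\gamma6L_3+O(\beta^2/t)=L_0+\frac{t^2\kappa}6\bigl[(3-\lambda)L_1+3L_2+L_3\bigr]+O(\beta^2/t).$$
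By (4) and $\lambda=1-t^{-2}$,
$$(1-\lambda)L_0+(3-\lambda)L_1+3L_2+L_3=\frac1{2\pi}\int\bigl((1+iw)^2-\lambda\bigr)e^{-t^2w^2/2}\,dw=0.$$
Thus the square bracket equals $-L_0/t^2$. Since $L_0\ge c/t$, we obtain (16). $\square$

**Proof of Theorem 1.** We first show that, for a sufficiently large $t_0$,
$$p\le b^{-C}\tau_n\qquad\text{whenever }t\ge t_0.\tag{18}$$

*Case 1: $\rho^2\le1/2$ and $\Lambda\le c_1t^2$.* Combine (8), (9) and Lemmas 4 and 5. The terms in $\kappa$ cancel, and we get
$$p\le b^nL_0\exp(-\Lambda+C\beta^2).$$
By Lemma 1 and (6),
$$p\le\tau_n\exp\bigl(C\rho^2-\Lambda(1-C/t^2)\bigr).$$
For large $t_0$, the right side is at most $\tau_ne^{C\rho^2}\le b^{-2C}\tau_n$.

*Case 2: $\rho^2\le1/2$ and $\Lambda>c_1t^2$.* Since $|D|\le1$, Markov's inequality and (9) give
$$p\le eM^n\le Cb^ne^{-c_1t^2}.$$
For large $t_0$, this is at most $b^nL_0\le\tau_n$.

*Case 3: $\rho^2>1/2$.* Put $S_0:=\sum_i\psi_0(u_i)$. Since $|S-S_0|\le1/3$, we have $p\le\Pr(S_0\ge-2)$. Also $Ee^{S_0}\le b^ne^{-\Lambda}$. By (6), either $\Lambda\ge cb^7n$ or $\operatorname{Var}(\bar u)\ge b^2/4$.

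In the first situation, Markov's inequality and $e^{-\Lambda}\le\Lambda^{-1/2}$ give $p\le Cb^{n-4}/\sqrt n$.

In the second situation, tilt each observation by $e^{\psi_0}$. Since $b/3\le e^{\psi_0}\le3/b$ and $Ee^{\psi_0(u)}\le b$, the tilting density is at least $1/3$. Together with $\psi_0'\ge2b^2/9$, this shows that the tilted variance of $S_0$ is at least $cb^6n$. The summands are bounded by $\log(3/b)$. By the Berry-Esseen inequality [17, Ch. V], $S_0$ lies in any given unit interval with tilted probability at most $Cb^{-4}/\sqrt n$. Changing measure as in (8) and summing over unit intervals again gives $p\le Cb^{n-4}/\sqrt n$.

We have $\tau_n\ge cb^n/\sqrt n$ and $b<1/\sqrt2$, so (18) holds in this case too.

Choose an integer $n_0$ which is at least $2t_0^2$ and at least the exponent $C$ in (18). Lemma 1 gives $\mathcal R_n\le b^{-n_0}\tau_n\le\tau_{n-n_0}$. This is the upper bound in (1).

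For the lower bound, let $P_\pm$ be the distributions on $\{\pm\sqrt{\sigma^2+\varepsilon^2}\}$ with means $\pm\varepsilon$. Both have variance $\sigma^2$. The sign of any estimator gives a test between them. Hence $\mathcal R_n$ is at least the Bayes error under equal priors, which is the error of the majority vote with ties broken at random.

For $n=2j-1$ and for $n=2j$, this error equals
$$\Pr\Bigl(\mathrm{Bin}\bigl(2j-1,\tfrac{1-\rho}2\bigr)\ge j\Bigr)=\Pr\Bigl(\mathrm{Beta}(j,j)\le\tfrac{1-\rho}2\Bigr)=\tau_{2j}.\tag{19}$$
The last equality holds because $T_{2j}/\sqrt{2j+T_{2j}^2}$ has density proportional to $(1-x^2)^{j-1}$. Thus $\mathcal R_n\ge\tau_{n+1}$ for every $n$.

It remains to prove (2). If $\mathcal R_n\le\alpha<1/2$, then $\bar\Phi(\sqrt{(n+1)\ell})\le\alpha$, so $n\ge z_\alpha^2/\ell-1$.

Conversely, put $\alpha_0:=\bar\Phi(\sqrt2\,t_0)$. For $\alpha\le\alpha_0$, take $n:=\lceil z_\alpha^2/\ell\rceil+n_0+1$. If $\rho^2\le1/2$, then $\ell\le2\rho^2$ and $t^2\ge z_\alpha^2/2\ge t_0^2$. If $\rho^2>1/2$, then $t^2\ge n_0/2\ge t_0^2$. In both cases, (1) and Lemma 1 give
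$$\mathcal R_n\le\bar\Phi\bigl(\sqrt{(n-n_0-1)\ell}\bigr)\le\alpha.\qquad\square$$

The theorem also gives the exact constant for the usual two-sided criterion.

**Proposition 1.** *Let $N_2(\delta)$ be the least $n$ for which some estimator satisfies $\Pr(|\hat\mu-\mu|\ge\varepsilon)\le\delta$ for all distributions with variance at most $\sigma^2$. If $\delta\le2\alpha_0$ and $z:=z_{\delta/2}$, then*
$$\frac{z^2\sigma^2}{\varepsilon^2}\le N_2(\delta)\le\frac{z^2\sigma^2}{\varepsilon^2}+\frac{z^2}2+n_0+2.$$

**Proof.** The upper bound follows from (2) and $1/\log(1+x)\le1/x+1/2$.

For the lower bound, take normal data and a normal prior on $\mu$ whose variance tends to infinity. The posterior is normal, with variance tending to $\sigma^2/n$. Hence the minimax error is at least $2\bar\Phi(\varepsilon\sqrt n/\sigma)$. $\square$

Thus, for $\delta\le2\alpha_0$, dropping the assumption of normality costs at most $\log(2/\delta)+O(1)$ observations, however small $\varepsilon$ is.

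### B. A tight bound for the total variation distance

The Cramér-Rao limit in [3] suggests that two samples whose means differ by order $n^{-1/2}$ are never harder to distinguish than normal samples. We determine exactly when this is true asymptotically. Write $\mathrm{TV}(P,Q):=1-\int\min\{dP,dQ\}$.

**Theorem 2.** *Fix $z>0$. Taking the infimum over all $P,Q$ on $\mathbb R$ whose variances are at most $\sigma^2$ and whose means differ by at least $2z\sigma/\sqrt n$, we have*
$$\lim_{n\to\infty}\ \inf_{P,Q}\mathrm{TV}(P^{\otimes n},Q^{\otimes n})=1-\max\{2\bar\Phi(z),\,e^{-z^2}\}.$$

The proof combines the HCRB at the midpoint of the mixture path with a convexity argument for Fourier integrals, of the kind used by Haagerup [18]. The resulting problem in one variable is the two-weight case of a problem on Gaussian quadratic forms solved by Székely and Bakirov [19]. We include a direct argument for it.

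**Proof.** Put $\varepsilon:=z\sigma/\sqrt n$ and $x:=n\rho^2$, so that $x\to z^2$. Call $1-\mathrm{TV}(P^{\otimes n},Q^{\otimes n})$ the overlap. Two normal distributions with means $\pm\varepsilon$ and variance $\sigma^2$ have overlap $2\bar\Phi(z)$. The distributions
$$(1-\rho^2)\,\delta_0+\rho^2\,\delta_{\pm\varepsilon/\rho^2}\tag{20}$$
have the same means and variances, and overlap $(1-\rho^2)^n\to e^{-z^2}$. It remains to bound the overlap from above.

Let $R:=(P+Q)/2$, and write $dP=(1+h)\,dR$ and $dQ=(1-h)\,dR$. Then $|h|\le1$ and $E_Rh=0$. If the means differ by $2\varepsilon'\ge2\varepsilon$, the HCRB gives
$$E_Rh^2=\chi^2(P\|R)\ge\frac{\varepsilon'^2}{\sigma^2+\varepsilon'^2}\ge\rho^2.$$
Replacing each observation, with a fixed probability, by an independent draw from $R$ multiplies $h$ by a constant and does not decrease the overlap. So we may assume $E_Rh^2=\rho^2$.

Let $\Gamma$ be the standard Cauchy law, and put
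$$\eta(h,w):=\sqrt{1-h^2}\,e^{iw\tanh^{-1}h},\qquad\eta(\pm1,w):=0,\qquad B(w):=E_R\,\eta(h,w).$$
Since $e^{-|y|}=\int e^{iwy}\,d\Gamma(w)$, the overlap equals
$$E_{R^{\otimes n}}\min\Bigl\{\prod_i(1+h_i),\ \prod_i(1-h_i)\Bigr\}=\int B(w)^n\,d\Gamma(w).$$
We have $|\eta-1-iwh|\le C(1+w^2)h^2$, and hence $|1-B|\le C(1+w^2)\rho^2$. Together with $|B|\le1$ and $|B|^2=1-2\operatorname{Re}(1-B)+|1-B|^2$, this gives
$$|B|^n\le e^{-n\operatorname{Re}(1-B)}+\min\bigl\{1,\ e^{C(1+w^2)^2n\rho^4}-1\bigr\}.$$
The $\Gamma$-integral of the last term tends to zero and does not depend on $P,Q$. Jensen's inequality for the probability measure $h^2\,dR/\rho^2$ now bounds the overlap by
$$\sup_{0<h\le1}\int\exp\Bigl(-x\,\frac{1-\operatorname{Re}\eta(h,w)}{h^2}\Bigr)d\Gamma(w)+o(1).\tag{21}$$

Put $s:=\sqrt{1-h^2}$. For $h<1$, the angle $\theta=w\tanh^{-1}h$ modulo $2\pi$ has the wrapped Cauchy density $h/(2\pi(1-s\cos\theta))$. Substitute
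$$\cos\varphi=\frac{\cos\theta-s}{1-s\cos\theta},\qquad d\varphi=\frac{h\,d\theta}{1-s\cos\theta}.$$
The integral in (21) becomes
$$U(s):=\frac1\pi\int_0^\pi\exp\Bigl(-\frac x{1+s\cos\varphi}\Bigr)d\varphi.$$
This formula also holds for $h=1$. The function $U$ is continuous on $[0,1]$, with $U(0)=e^{-x}$ and, by (5), $U(1)=2\bar\Phi(\sqrt x)$. It suffices to show that its maximum is at an endpoint.

Differentiating and undoing the substitution gives
$$U'(s)=xh^{-3}e^{-x/h^2}I_0(y)\,J(s),\qquad J(s):=\frac{I_1(y)}{I_0(y)}-s,\qquad y:=\frac{sx}{1-s^2},$$
where $I_0,I_1$ are the modified Bessel functions. Their ratio $f=I_1/I_0$ satisfies $f'=1-f/y-f^2$. Hence, at every zero of $J$ in $(0,1)$,
$$J'(s)=\frac{x(1+s^2)-2}{1-s^2}.\tag{22}$$

Suppose that $U$ has its maximum at $s_0\in(0,1)$. Then $J(s_0)=0$ and $J'(s_0)\le0$, so $x(1+s_0^2)\le2$. In particular $x<2$, and $J(s)=(x/2-1)s+o(s)$ is negative near zero. A first zero of $J$ in $(0,s_0)$ would have $J'\ge0$, which contradicts (22). Thus $U$ is strictly decreasing on $(0,s_0)$, which contradicts the choice of $s_0$. $\square$

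The equation $2\bar\Phi(z)=e^{-z^2}$ has a unique positive root $z_*\approx1.2395$. Indeed, $2\bar\Phi(z)e^{z^2}$ is strictly log-convex, equals one with negative derivative at zero, and tends to infinity. By Theorem 2, normal pairs are asymptotically the hardest to distinguish exactly when $z\ge z_*$.

**Proposition 2.** *If $\bar\Phi(z_*)<\alpha<1/2$, then $N(\alpha)-z_\alpha^2/\ell\to\infty$ as $\varepsilon/\sigma\to0$. Consequently, $\alpha_0\le\bar\Phi(z_*)\approx0.1076$.*

**Proof.** The pair (20) gives $\mathcal R_n\ge\frac12e^{-n\ell}$, so $N(\alpha)\ge\ell^{-1}\log(1/(2\alpha))$. Since $0<z_\alpha<z_*$, we have $\log(1/(2\alpha))>z_\alpha^2$. $\square$

## III. Examples

### A. Normal and two-point distributions

For normal data, the required sample size is $z_\alpha^2/(2\,\mathrm{KL})$, where $\mathrm{KL}=\varepsilon^2/(2\sigma^2)$ is the divergence between two normal laws whose means differ by $\varepsilon$.

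Now apply Theorem 1 of [3] with $|E_P-E_Q|=\varepsilon$, $V_Q=\sigma^2$ and $V_P=\sigma^2+\varepsilon^2$. These are the moments of $Q=P_+$ and $P=(P_++P_-)/2$. The first term of that bound vanishes, and its value is $\ell/2$. Hence (2) says that the normal formula remains correct for the whole variance class, up to an additive constant, once the normal KL-divergence is replaced by the bound of [3].

### B. Rare jumps

Let $X$ be a Bernoulli variable with success probability $0.17/n$, rescaled to have variance $\sigma^2$. The standardized sample mean converges to $(Y-0.17)/\sqrt{0.17}$, where $Y$ is Poisson with mean $0.17$. This exceeds $1.96$ with probability $1-e^{-0.17}\approx0.156$, instead of $0.025$. The central limit theorem is therefore not uniform over the variance class, and Theorem 1 does not follow from it.

### C. Numerical comparison

Take $\varepsilon=\sigma/10$ and $\alpha=0.025$.

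| Quantity | Value |
|---|---|
| Sample size for normal data | 385 |
| $z_\alpha^2/\ell$ | 386.06 |
| Lower bound for $N(\alpha)$ from (19) | 387 |
| Catoni's upper bound [7] | 746 |

The table illustrates the size of the gap between the earlier bounds. Theorem 2 covers this level, since $1.96>z_*$. We have not proved that $\alpha_0\ge0.025$, so we do not claim the upper bound in (2) at this particular level.

## IV. Conclusion

We have shown that the two-point distributions which minimize the KL-divergence also determine the minimax sample size for estimating a mean, up to an absolute additive constant, at every accuracy and every sufficiently small error probability. The minimax error probability is a Student tail, up to a bounded change in the sample size. We have also found the sharp asymptotic total variation bound for product measures with given means and variances, together with its transition at $z_*$.

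Our estimator is randomized and uses the variance bound. The largest admissible $\alpha_0$, the case of unknown variance, and the corresponding statement for vectors remain open.
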